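\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Calibrated Losses for Adversarial Robust Reject Option Classification:
A Corrected Characterization with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier used in a high-risk application should withstand small
perturbations of its input and should be able to abstain. Which surrogate
losses are calibrated for this task? For linear classifiers, the main theorem
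of Shah, Chaudhari and Manwani answers with two inequalities. We show that no
loss satisfies both, although calibrated losses exist. The theorem is therefore
false as stated. We correct it for all nonnegative margin-based surrogates,
with a short proof that does not compute a calibration function. The minimizer
of the conditional risk must jump at the posterior $1-d$, where $d$ is the cost
of rejection, and not at $1/2$. We also show that no continuous surrogate is
calibrated on the whole unit ball. For continuous surrogates and this notion of
calibration, the original equivalence thus holds, with both sides false.
\end{abstract}

\section{Introduction}
Small adversarial changes to an input can alter the prediction of a classifier
\citep{Szegedy}. When errors are expensive, one wants protection against such
changes together with the option of rejecting an input at a fixed cost
\citep{Chow}. The loss that expresses both goals is piecewise constant, so
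training uses a surrogate. The surrogate is called calibrated if nearly
minimizing its conditional risk nearly minimizes the conditional risk of the
target.

\citet{SCM} introduced a target loss $\ell_d^\gamma$ for this setting. Their
main result, Theorem~10, states that two inequalities characterize its
calibrated surrogates over linear classifiers. (We use the numbering of the
arXiv version.) Their argument tabulates the excess target risk and then
computes the calibration function in seven piecewise formulas.

That theorem cannot be proved in its stated generality, because it is false.
The loss $\ell_d^\gamma$ is calibrated with respect to itself, yet it violates
the second inequality. This paper proves a corrected characterization for the
same class of losses and determines what remains true of the original. We know
of no earlier correction or alternative proof.

\subsubsection*{Key Contributions}
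\begin{itemize}
\item We characterize the calibrated surrogates, both at a single input and
uniformly over inputs (Theorem~\ref{thm:main}). We assume no continuity,
monotonicity or boundedness. The proof compares five numbers and uses the
compactness of $[0,1]$.
\item We show that the two original conditions are incompatible
(Theorem~\ref{thm:incompatible}), and we give calibrated ramp losses
(Proposition~\ref{prop:ramp}). We prove the original equivalence for continuous
surrogates under uniform calibration (Theorem~\ref{thm:continuous}).
\item We recover, under weaker hypotheses, the two negative results that Shah
et al.\ derived from their characterization (Theorem~\ref{thm:negative}).
\end{itemize}

\section{Related Work}
\subsection{Calibration in Adversarial Classification}
\citet{Bao} showed that the adversarial $0$-$1$ loss has no calibrated convex
surrogate over linear classifiers. Their corrigendum and \citet{AwasthiB} make
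explicit how calibration depends on the norm of the input. Lemma~26 of
\citet{AwasthiB} is the counterpart of our Theorem~\ref{thm:main}(a) without
rejection. \citet{AwasthiA} proved an impossibility result for continuous
surrogates, which concerns consistency and has no reject option.

\subsection{Calibration for Discrete Target Losses}
The method used here is a standard one. \citet{RA} define calibration for a
finite loss matrix by a strict gap between the surrogate risk of suboptimal
predictions and the minimal surrogate risk. \citet[Appendix~A]{FFW} relate this
definition to calibration in the sense of \citet{Steinwart}. The use of
continuity and compactness to make such a gap uniform in the posterior goes
back to \citet{Zhang} and \citet{BJM}. Our contribution is to apply these ideas
to $\ell_d^\gamma$ and to work out the consequences. No result from these
papers is assumed.

\subsection{Reject Option Classification}
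\citet{Chow} showed that rejection at cost $d$ is optimal when the posterior
lies in $[d,1-d]$. \citet{YW} and \citet{Ni} derived conditions that a
surrogate must meet at the boundary of the rejection region.
Equation~\eqref{eq:tie} below is a condition of that kind. Sums of two ramps
were proposed as reject option losses by \citet{Manwani}.

\section{Preliminaries}
\subsection{Notations}
Inputs $\x$ lie in the Euclidean unit ball of $\mathbb{R}^n$, $n\ge2$, and
labels $y$ lie in $\{-1,1\}$. The hypothesis set is
$\cH=\{\x\mapsto\w\cdot\x:\|\w\|=1\}$. At an input of norm $r$, the score
$\alpha=\w\cdot\x$ ranges over $[-r,r]$. A \emph{margin-based surrogate} is any
function $\ell:\mathbb{R}\to[0,\infty)$. For a posterior $\eta\in[0,1]$, its
conditional, minimal and excess risks are
\begin{gather*}
\cC_\ell(\alpha,\eta)=\eta\,\ell(\alpha)+(1-\eta)\,\ell(-\alpha),\qquad
\cC^*_\ell(r,\eta)=\inf_{|\alpha|\le r}\cC_\ell(\alpha,\eta),\\
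\Delta_\ell(\alpha,r,\eta)=\cC_\ell(\alpha,\eta)-\cC^*_\ell(r,\eta).
\end{gather*}
All three are unchanged by the symmetry
$(\alpha,\eta)\mapsto(-\alpha,1-\eta)$. We set $\inf\emptyset=+\infty$.

\subsection{Adversarial Robust Reject Option Loss}
Fix a rejection cost $d\in(0,\frac12)$, a rejection threshold $\rho$ and a
perturbation radius $\gamma>0$. Write
\[
a=\rho-\gamma,\qquad b=\rho+\gamma,\qquad\text{and assume}\quad 0\le a<b<1 .
\]
This is the regime of \citet{SCM}, who use $a\ge0$ in their formula for the
conditional risk and assume $b<1$ in the proof of their Lemma~9. Their target
loss is
\[
\ell_d^\gamma=(1-d)\sup_{\|\x'-\x\|\le\gamma}\ind{y\,\w\cdot\x'<-\rho}
+d\sup_{\|\x'-\x\|\le\gamma}\ind{y\,\w\cdot\x'\le\rho}.
\]
By Cauchy--Schwarz, the least value of $y\,\w\cdot\x'$ is
$y\,\w\cdot\x-\gamma$, attained at $\x'=\x-\gamma y\w$. Hence, as they observe,
$\ell_d^\gamma=L(y\,\w\cdot\x)$ with
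\[
L(\alpha)=(1-d)\,\ind{\alpha<-a}+d\,\ind{\alpha\le b}.
\]

\subsection{Calibration Theory}
\begin{definition}[Calibration on a set of norms]\label{def:cal}
A surrogate $\ell$ is \emph{calibrated on} $K\subseteq[0,1]$ if for every
$\epsilon>0$ there is a $\delta>0$ such that
\[
\Delta_\ell(\alpha,r,\eta)<\delta\ \Longrightarrow\
\Delta_L(\alpha,r,\eta)<\epsilon
\qquad\text{for all } r\in K,\ |\alpha|\le r,\ \eta\in[0,1].
\]
It is \emph{calibrated at} $r$ if it is calibrated on $\{r\}$.
\end{definition}

The case $K=[0,1]$ is uniform $\cH$-calibration, Definition~2 of \citet{SCM}.
The case $K=\{1\}$ is uniform pseudo-$\cH$-calibration, their Definition~3.
Their Theorem~10 asserts that a margin-based surrogate is calibrated if and
only if, with $r=\|\x\|$,
\begin{align}
\inf_{a<\alpha\le r}\cC_\ell(\alpha,\tfrac12)
&>\inf_{0\le\alpha\le r}\cC_\ell(\alpha,\tfrac12),\label{eq:old1}\\
\inf_{-r\le\alpha\le b}\cC_\ell(\alpha,\eta)
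&>\cC^*_\ell(r,\eta)\qquad\text{for all }\eta\in(\tfrac12,1].\label{eq:old2}
\end{align}
The quantifier on $\x$ is left implicit there. Our refutation does not depend
on how it is read.

\section{Proposed Work: A Corrected Characterization of Calibration}
\subsection{Analysis of the Suboptimal Scores}
The conditional risk of the target is constant on each of five intervals:
\begin{equation}\label{eq:five}
\begin{array}{c|ccccc}
 & \alpha<-b & -b\le\alpha<-a & |\alpha|\le a & a<\alpha\le b & \alpha>b\\
\hline
\cC_L(\alpha,\eta) & \eta & d+(1-d)\eta & d & d+(1-d)(1-\eta) & 1-\eta
\end{array}
\end{equation}
Let $\eta\ge\frac12$. The value $d$ is available at every norm, by taking
$\alpha=0$. The first two entries exceed $d$. The fourth exceeds $d$ if
$\eta<1$ and equals $d$ if $\eta=1$. The fifth is available exactly when $r>b$.
So the set of suboptimal scores,
\[
W(r,\eta)=\{\alpha\in[-r,r]:\Delta_L(\alpha,r,\eta)>0\},
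\]
is given by
\begin{equation}\label{eq:W}
W(r,\eta)=[-r,r]\setminus
\begin{cases}
[-a,a] & \text{if } r>b,\ \eta<1-d,\\
[-a,a]\cup(b,r] & \text{if } r>b,\ \eta=1-d,\\
(b,r] & \text{if } r>b,\ \eta>1-d,\\
[-a,a] & \text{if } r\le b,\ \eta<1,\\
[-a,b] & \text{if } r\le b,\ \eta=1.
\end{cases}
\end{equation}
We need only one fact about a general surrogate.

\begin{lemma}\label{lem:cont}
For every margin-based surrogate $\ell$ and every nonempty
$S\subseteq\mathbb{R}$, the function
$\eta\mapsto\inf_{\alpha\in S}\cC_\ell(\alpha,\eta)$ is continuous on $[0,1]$.
\end{lemma}

\begin{theorem}[Corrected characterization]\label{thm:main}
Let $\ell$ be any margin-based surrogate, and let $W$ be given by
\eqref{eq:W}.
\begin{enumerate}
\item[(a)] $\ell$ is calibrated at $r\in[0,1]$ if and only if
\begin{equation}\label{eq:gap}
\inf_{\alpha\in W(r,\eta)}\cC_\ell(\alpha,\eta)>\cC^*_\ell(r,\eta)
\qquad\text{for all }\eta\in[\tfrac12,1].
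\end{equation}
\item[(b)] $\ell$ is calibrated on $K\subseteq[0,1]$ if and only if, for each
$\eta\in[\frac12,1]$, there is a $c>0$ such that
\begin{equation}\label{eq:ugap}
\inf_{\alpha\in W(r,\eta)}\cC_\ell(\alpha,t)\ge\cC^*_\ell(r,t)+c
\qquad\text{for all } r\in K \text{ and } t\in[0,1]
\text{ with } |t-\eta|\le c .
\end{equation}
If $\ell$ is bounded on $[-1,1]$, it is enough to require this at $t=\eta$.
\end{enumerate}
\end{theorem}

For $r>b$, the inequality in \eqref{eq:gap} is \eqref{eq:old1} when
$\eta=\frac12$, since $\cC_\ell(\cdot,\frac12)$ is even. It is the inequality
in \eqref{eq:old2} when $\eta>1-d$. The correction thus concerns the posteriors
$\frac12<\eta\le1-d$, the norms $r\le b$, and uniformity in $r$.

Part (a) also covers the non-uniform calibration of \citet{Steinwart}, in which
$\delta$ may depend on $\x$ and $\eta$. Since $\Delta_L(\cdot,r,\eta)$ takes
finitely many values, that notion says precisely that \eqref{eq:gap} holds for
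every $r$.

\paragraph{Location of the Minima Jump:}
Let $\ell$ be calibrated at $r>b$. By \eqref{eq:gap}, the minimal risk
$\cC^*_\ell(r,\eta)$ equals the infimum over $[-a,a]$ when
$\frac12\le\eta<1-d$, and the infimum over $(b,r]$ when $\eta>1-d$. By
Lemma~\ref{lem:cont}, both equalities persist at $\eta=1-d$:
\begin{equation}\label{eq:tie}
\inf_{|\alpha|\le a}\cC_\ell(\alpha,1-d)
=\inf_{b<\alpha\le r}\cC_\ell(\alpha,1-d)=\cC^*_\ell(r,1-d).
\end{equation}
The jump across $(a,b]$ that Shah et al.\ identified is therefore necessary,
but it takes place at Chow's threshold $1-d$.

\subsection{Incompatibility of the Original Conditions}
\begin{theorem}\label{thm:incompatible}
There is no margin-based surrogate $\ell$ and no $r\in[0,1]$ for which
\eqref{eq:old1} and \eqref{eq:old2} both hold.
\end{theorem}

So the ``if'' direction of the original theorem is vacuously true, and every
calibrated loss refutes the ``only if'' direction. The loss $\ell=L$ is
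calibrated on every $K$, with $\delta=\epsilon$. For a numerical check, take
$d=0.2$, $\rho=0.5$, $\gamma=0.2$, $r=1$ and $\eta=0.6$. The entries of
\eqref{eq:five} are $0.6,\ 0.68,\ 0.2,\ 0.52,\ 0.4$, and both sides of
\eqref{eq:old2} equal $0.2$. Section~\ref{sec:ramp} gives counterexamples other
than the target itself.

The faulty condition comes from Case~i), Sub-case~B) in Appendix~C of
\citet{SCM}, where $\frac12<\eta\le1-d$. The last branch of the calibration
function there attaches the excess risk $1-\eta-d$ to the scores
$|\alpha|\le a$. That excess belongs to the scores $\alpha>b$. The scores
$|\alpha|\le a$ have excess zero.

\subsection{Negative Calibration of Continuous Surrogates}
\begin{theorem}\label{thm:continuous}
Every continuous margin-based surrogate fails to be calibrated at some
$r\in[b,1]$. Consequently, for continuous $\ell$, uniform $\cH$-calibration is
equivalent to \eqref{eq:old1}--\eqref{eq:old2}, because neither ever holds.
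\end{theorem}

The shifted double sigmoid and shifted double ramp losses proposed by
\citet{SCM} are continuous. No choice of their slope and shift parameters makes
them uniformly $\cH$-calibrated.

\subsection{Negative Calibration in the Convex and Quasi-Concave Cases}
Theorems~11 and~12 of \citet{SCM} exclude differentiable convex surrogates, and
surrogates whose conditional risk is quasi-concave for every $\eta$. Both
conclusions survive the correction, even at a single norm.

\begin{theorem}\label{thm:negative}
Let $b<r\le1$. If $\ell$ is convex, or if $\cC_\ell(\cdot,\frac12)$ is
quasi-concave, then $\ell$ is not calibrated at $r$.
\end{theorem}

\noindent\textbf{Note:} The appendices contain complete proofs of the results
in this section and the next. Theorem~\ref{thm:main} needs only
Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Calibrated Surrogates for
\texorpdfstring{$\ell_d^\gamma$}{the Target Loss}}\label{sec:ramp}
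Suppose $a>0$ and fix $0<\tau\le\min\{a,1-b\}$. Let
$\phi(s)=\min\{1,\max\{0,1-s/\tau\}\}$ be the usual margin ramp, which
\citet{AwasthiB} use in the setting without rejection. Replacing one or both
steps of $L$ by this ramp gives
\[
\ell_1(\alpha)=(1-d)\,\phi(\alpha+a)+d\,\ind{\alpha\le b},\qquad
\ell_2(\alpha)=(1-d)\,\phi(\alpha+a)+d\,\phi(\alpha-b).
\]

\begin{proposition}\label{prop:ramp}
The loss $\ell_1$ is calibrated on $[0,1]$. The loss $\ell_2$ is calibrated on
$[0,b]\cup[b+\tau,1]$. In both cases one may take $\delta=\epsilon$.
\end{proposition}

Both losses are non-increasing upper bounds on $L$. By
Theorem~\ref{thm:incompatible}, $\ell_1$ refutes the original theorem for
uniform calibration. The loss $\ell_2$ refutes it for pseudo-calibration, even
among continuous surrogates. It also shows that the failure in
Theorem~\ref{thm:continuous} can be confined to an arbitrarily thin shell of
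inputs.

\section{Conclusion and Future Work}
Calibration for $\ell_d^\gamma$ amounts to a gap in surrogate risk on the
explicit sets \eqref{eq:W}. This corrects the characterization of \citet{SCM}
for all margin-based surrogates and keeps their negative results. We have not
determined whether special parameter values make their shifted losses
pseudo-calibrated. Calibration over a restricted class also need not imply
consistency \citep{AwasthiA}, and it would be useful to know the distributions
for which $\ell_1$ and $\ell_2$ are $\cH$-consistent.

\appendix

\section{Proof of Lemma~\ref{lem:cont}}\label{app:lemma}
\begin{proof}
Call the function $m$. It is finite because $\ell\ge0$ and $S\ne\emptyset$. As
an infimum of affine functions, it is upper semicontinuous and concave. By
concavity, its graph lies above the chords joining $(\eta,m(\eta))$ to
$(0,m(0))$ and to $(1,m(1))$. Hence $\liminf_{t\to\eta}m(t)\ge m(\eta)$ at
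every $\eta\in[0,1]$, so $m$ is also lower semicontinuous.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We prove (b) first. If $0\le\ell\le M$ on $[-1,1]$, then
$\cC_\ell(\alpha,\cdot)$ and $\cC^*_\ell(r,\cdot)$ are $M$-Lipschitz, so
$\Delta_\ell$ is $2M$-Lipschitz in the posterior. For such $\ell$, the bound
\eqref{eq:ugap} at $t=\eta$ implies all of \eqref{eq:ugap} with a smaller $c$.
The same observation shows that $\Delta_L$ is $2$-Lipschitz in the posterior.
Now let $\ell$ be arbitrary.

\emph{Necessity.} Fix $\eta$. Every value of $\Delta_L(\cdot,\cdot,\eta)$ is a
difference of two of the five numbers in \eqref{eq:five}. So there is an
$\epsilon>0$ with $\Delta_L(\alpha,r,\eta)\ge2\epsilon$ for all $r\in K$ and
$\alpha\in W(r,\eta)$. For these $r,\alpha$ and for $|t-\eta|\le\epsilon/2$, we
get $\Delta_L(\alpha,r,t)\ge\epsilon$. Hence
$\Delta_\ell(\alpha,r,t)\ge\delta$, with $\delta$ from
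Definition~\ref{def:cal}. Take $c=\min\{\delta,\epsilon/2\}$.

\emph{Sufficiency.} Suppose $\ell$ is not calibrated on $K$. Then there are an
$\epsilon>0$ and sequences $r_k\in K$, $|\alpha_k|\le r_k$, $t_k\in[0,1]$ with
\[
\Delta_\ell(\alpha_k,r_k,t_k)\to0,\qquad
\Delta_L(\alpha_k,r_k,t_k)\ge\epsilon .
\]
By symmetry we may assume $t_k\ge\frac12$. Passing to a subsequence, we may
assume $t_k\to\eta\in[\frac12,1]$. For large $k$,
\[
\Delta_L(\alpha_k,r_k,\eta)\ge\epsilon-2|t_k-\eta|>0,
\]
that is, $\alpha_k\in W(r_k,\eta)$. Then \eqref{eq:ugap} gives
$\Delta_\ell(\alpha_k,r_k,t_k)\ge c$ for large $k$, a contradiction.

For (a), take $K=\{r\}$ and fix $\eta$. If $W(r,\eta)$ is empty, both
conditions hold at $\eta$. Otherwise
$t\mapsto\inf_{\alpha\in W(r,\eta)}\cC_\ell(\alpha,t)-\cC^*_\ell(r,t)$ is
continuous by Lemma~\ref{lem:cont}. It is therefore bounded away from zero near
$\eta$ if and only if it is positive at $\eta$.
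\end{proof}

\section{Proof of Theorem~\ref{thm:incompatible}}
\begin{proof}
If $r\le b$, then $[-r,b]\supseteq[-r,r]$, so \eqref{eq:old2} fails. Let $r>b$
and assume \eqref{eq:old2}. Then
$\inf_{b<\alpha\le r}\cC_\ell(\alpha,\eta)=\cC^*_\ell(r,\eta)$ for all
$\eta>\frac12$, and by Lemma~\ref{lem:cont} also for $\eta=\frac12$. Thus
\[
\inf_{a<\alpha\le r}\cC_\ell(\alpha,\tfrac12)
\le\inf_{b<\alpha\le r}\cC_\ell(\alpha,\tfrac12)
=\cC^*_\ell(r,\tfrac12)
\le\inf_{0\le\alpha\le r}\cC_\ell(\alpha,\tfrac12),
\]
so \eqref{eq:old1} fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:continuous}}
\begin{proof}
If $\ell$ is not calibrated at $b$, the first assertion holds. Otherwise fix
$\eta\in(1-d,1)$. Since $b\in W(b,\eta)$, condition \eqref{eq:gap} gives a
$u\in[-b,b]$ with $\cC_\ell(u,\eta)<\cC_\ell(b,\eta)$. By continuity of $\ell$,
there is an $r\in(b,1]$ such that $\cC_\ell(u,\eta)<\cC_\ell(\alpha,\eta)$ for
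all $\alpha\in(b,r]$. The infimum of $\cC_\ell(\cdot,\eta)$ over
$W(r,\eta)=[-r,b]$ then equals $\cC^*_\ell(r,\eta)$, so $\ell$ is not
calibrated at $r$. In either case $\ell$ is not calibrated on $[0,1]$, and the
second assertion follows from Theorem~\ref{thm:incompatible}.
\end{proof}

\section{Proof of Theorem~\ref{thm:negative}}
\begin{proof}
Suppose $\ell$ is calibrated at $r$. If $\ell$ is convex, then
\[
\cC_\ell(b,1-d)\le\max\{\cC_\ell(u,1-d),\ \cC_\ell(v,1-d)\}
\qquad\text{for all } u\in[-a,a],\ v\in(b,r].
\]
Taking infima over $u$ and $v$ and using \eqref{eq:tie} gives
$\cC_\ell(b,1-d)\le\cC^*_\ell(r,1-d)$. Since $b\in W(r,1-d)$, this contradicts
\eqref{eq:gap}.

If the even function $\cC_\ell(\cdot,\frac12)$ is quasi-concave, it attains its
minimum over $[-r,r]$ at the endpoint $r$. Since $r\in W(r,\frac12)$, this also
contradicts \eqref{eq:gap}.
\end{proof}

\section{Proof of Proposition~\ref{prop:ramp}}
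\begin{proof}
Let $\ell$ be $\ell_1$ or $\ell_2$, and let $r$ lie in the corresponding set of
norms. Since $\phi(s)\ge\ind{s\le0}$, we have $\ell\ge L$, and so
$\cC_\ell\ge\cC_L$. Moreover, $\ell_1=L$ outside $[-a,0)$, and $\ell_2=L$
outside $[-a,0)\cup(b,b+\tau)$.

By \eqref{eq:W} and symmetry, $\cC^*_L(r,\eta)$ is attained at a score $u$ with
either $u=0$ or $|u|=r>b$. In both cases $\ell(\pm u)=L(\pm u)$, so
$\cC^*_\ell(r,\eta)\le\cC_\ell(u,\eta)=\cC^*_L(r,\eta)$. Hence
$\Delta_\ell\ge\Delta_L$, and Definition~\ref{def:cal} holds with
$\delta=\epsilon$.
\end{proof}

\end{document}
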